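# The Price of Ordered Solutions in Stochastic Dynamic Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linear relaxation of the single-destination stochastic dynamic traffic assignment problem may hold traffic back until more inputs are known. Contrary to a theorem of Birge and Ho, this can lower the optimal cost. We compare the relaxation with the best solution that holds nothing back on a network widened by a factor $s$. For every scenario tree with given probabilities, the worst cost ratio equals the value of a linear program on the tree alone. The worst case is taken over networks, inputs, stage lengths, concave exit functions, and convex costs whose slopes do not increase toward the destination. Formulas are given for the widths at which the ratio becomes finite and at which it becomes one.

**Keywords:** stochastic programming, traffic assignment, holding back, scenario trees, resource augmentation.

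## 1. Introduction

In the traffic model of Merchant and Nemhauser [12], the flow leaving an arc is a concave function of the load on the arc. The resulting program is nonconvex. Its linear relaxation lets less traffic leave, which Carey [4] interpreted as flow control. A solution that holds no traffic back is said to have the *ordered solution property* (OSP). For known inputs and suitable costs, some optimum of the relaxation is ordered [12], and Ho [10] showed how to find one by successive linear programs.

Birge and Ho [2] placed the inputs on a scenario tree and stated that the relaxation again has an ordered optimum. (See also [3]. Our references to numbered statements are to [2].) With random inputs, however, traffic held before a junction can be routed with better information. Section 2 gives a five-arc example in which every ordered solution costs more than the relaxation.

This raises the question of what the relaxation does guarantee. How much additional road makes up for the inability to hold traffic, and how does the amount depend on the tree?

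Related questions have been studied for online algorithms. Assigning jobs to machines on arrival loses a factor logarithmic in the number of machines for maximum load (Azar, Naor and Rom [1]) and an unbounded factor for total delay (Garg and Kumar [8]). Extra speed restores bounded delay ratios in many scheduling problems (see Chen, Im and Petety [5]). Dinitz et al. [6] combine $k$ predictions for load balancing at a loss of $O(\log k)$. Kesselheim et al. [11] obtain online algorithms for correlated inputs by following the posterior of an offline optimum. We know of no earlier result that gives the exact tradeoff between capacity and cost for a prescribed tree.

In this paper, we determine that tradeoff. An ordered solution on a network widened by $s$ costs at most $\Gamma(s)$ times the relaxation on the original network, where $\Gamma(s)$ is the value of a linear program on the tree. If stages may last several periods, no smaller constant is valid for any tree. Three sharp widths follow, for a tree with $L$ final scenarios:

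- The worst ratio is finite exactly when $s\ge\rho$. The number $\rho$ obeys a recursion on the tree and is at most $1+\frac12\log_2L$.
- The expected cost can always be matched exactly when $s\ge\kappa$. Here $\kappa-1$ is the largest sum, along a path, of the conditional probabilities of leaving the path.
- The cost of every scenario can always be matched, as the algorithm of [2] requires, exactly when $s\ge\tau$. Here $\tau-1$ is the largest number of branchings on a path.

The examples for $\Gamma$ and $\rho$ charge for traffic left at the horizon. The widths $\kappa$ and $\tau$ are also sharp for total travel time.

## 2. Stochastic Program Formulation

The periods $0,\dots,N-1$ are divided into consecutive *stages* $0,\dots,H$, each of one or more periods. In the terms of [2], a stage of several periods is a chain of single descendants. The *scenarios* of stage $k$ are the nodes at depth $k$ of a rooted tree whose leaves all have depth $H$. A scenario becomes known in the first period of its stage and specifies the inputs during that stage. We write $v\preceq l$ if $v$ is $l$ or an ancestor of $l$.

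We use the following notation:

- $n$ = the destination of a directed graph, which may have parallel arcs;
- $A(q),B(q)$ = the arcs leaving and entering node $q$, with $A(q)=\emptyset$ exactly when $q=n$;
- $a(v),\mathcal D(v)$ = the immediate ancestor and the immediate descendants of scenario $v$;
- $\mathcal L$ = the set of $L$ leaves, or *final scenarios*, and $\mathcal L(v)=\{l\in\mathcal L:v\preceq l\}$;
- $p_v>0$ = the probability of $v$, and $p_{\min}=\min_vp_v$;
- $F_{il}(q)\ge0$ = the input at $q$ in period $i$ along the path to $l$;
- $x_{ij},e_{ij},d_{ij}$ = the load on, exit from, and admission to arc $j$ in period $i$.

The exit functions $g_j$ and costs $h_{ij}$ satisfy two assumptions.

**(A1)** Each $g_j$ is concave and nondecreasing, and $0\le g_j(x)\le x$. In particular, its slopes lie in $[0,1]$.

**(A2)** Each $h_{ij}$ is convex with $h_{ij}(0)=0$. There are numbers $\phi_i(q)\ge0$, with $\phi_i(n)=0$, such that the slopes of $h_{ij}$ lie in $[\phi_i(q'),\phi_i(q)]$ whenever $j$ leads from $q$ to $q'$.

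Assumption A2 expresses the condition of [2] that marginal costs do not increase toward the destination. On any network it covers *total travel time*, $h_{ij}(x)=x$. It also covers the *terminal cost*, for which $h_{Nj}(x)=x$ and all other costs vanish.

The network of *width* $s\ge1$ has the functions
$$g_j^s(x)=s\,g_j(x/s),\qquad h_{ij}^s(x)=s\,h_{ij}(x/s).$$
They again satisfy A1 and A2. Widening multiplies the number of lanes and leaves free-flow speeds unchanged. Equivalently, one may keep the network, divide all traffic by $s$, and multiply the objective by $s$.

A *trajectory* of width $s$ for $l\in\mathcal L$ is a nonnegative $(x,e,d)$, with given initial loads $x_{0j}$, such that for $i<N$
$$x_{i+1,j}=x_{ij}-e_{ij}+d_{ij},\tag{1}$$
$$\sum_{j\in A(q)}d_{ij}=F_{il}(q)+\sum_{j\in B(q)}e_{ij}\qquad(q\ne n),\tag{2}$$
$$e_{ij}\le g^s_j(x_{ij}).\tag{3}$$
Its cost is $\sum_{i=0}^N\sum_jh^s_{ij}(x_{ij})$.

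A *solution* consists of one trajectory for each final scenario. It is *nonanticipative* if the decisions $e,d$ of each stage depend only on the scenario of that stage. It is *ordered* if (3) always holds with equality. We compare three minimum expected costs:

- $z_{WS}$, over all solutions of width 1 (the wait-and-see value);
- $z_{LP}$, over nonanticipative solutions of width 1;
- $z_{OSP}(s)$, over nonanticipative ordered solutions of width $s$.

The problem posed in [2] has value $z_{OSP}(1)$. Its linear programming part, written there with weights on grid points, has value at least $z_{LP}$. Equality holds for linear costs, which all our examples have.

An arc is called *free* if $g_j(x)=x$. In each example, the linear exit functions may be made constant beyond the total input, so that they saturate as in [2]. Sibling scenarios can be given distinct inputs, if desired, at an extra origin joined to $n$ by a free arc.

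**Example 1.** Take free arcs $(o,q)$, $(q,q_1)$ and $(q,q_2)$, and arcs $(q_1,n)$ and $(q_2,n)$ with $g(x)=\min(x,1)$. The network starts empty, $N=15$, and the cost is total travel time. Six units enter at $o$ in period 0. Stage 1 begins in period 2, when six more units enter at $q_1$ or at $q_2$, with equal probabilities.

Clearing a load $y$ from an arc into $n$ costs $f(y)=\sum_{t\ge0}(y-t)^+$, which is convex in $y$. An ordered solution must split the first six units in period 1, say into $\theta$ and $6-\theta$. Its expected cost is
$$12+\tfrac12[f(6+\theta)+f(12-\theta)]+\tfrac12[f(6-\theta)+f(\theta)]\ \ge\ 12+f(9)+f(3)=63.$$
The relaxation can hold these units for one period and then send them away from the second input. This costs $18+2f(6)=60$.

Theorem 1 of [2] therefore does not hold as stated. The difficulty lies in Lemma 1(c) of that report. Traffic that is released early must also be routed early, and its route in the relaxed solution may depend on inputs not yet seen.

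The gap can be enlarged as in [8]. Let $M$ units enter at $o$, let the second input be one unit per period for $M^2$ periods, and extend the horizon accordingly. An ordered solution leaves a standing queue of expected size $M/2$ and costs at least $M^3/2$. Holding costs $O(M^2)$.

## 3. A Procedure for Ordered Solutions

The *cohort* of a scenario $v$ is the traffic that enters during its stage. The cohort of the root includes the initial loads. We give each cohort a complete plan as soon as its scenario is known, by averaging its treatment in the final scenarios that remain possible. Averaging offline solutions under the conditional distribution is an established idea (compare [11]). Here other weights are also needed, and the average must be converted into an ordered solution.

A *forecast* $\mu$ assigns to each $v$ a probability distribution $\mu_v$ on $\mathcal L(v)$. For $m\in\mathcal L$, let
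$$W_m(\mu)=\sum_{l\in\mathcal L}\max\{\mu_v(l):v\preceq l,\ v\preceq m\}.$$
Define
$$W(\mu)=\max_{m\in\mathcal L}W_m(\mu),\qquad r(\mu)=\max_{v,\ l\in\mathcal L(v)}\frac{p_v\,\mu_v(l)}{p_l},$$
and
$$\Gamma(s)=\min\{r(\mu):W(\mu)\le s\},\tag{4}$$
with $\Gamma(s)=\infty$ if no forecast qualifies. After adding a variable for each maximum, (4) is a linear program of size polynomial in the tree. Note that $r(\mu)\ge1$, with equality only for the *conditional forecast* $\mu_v(l)=p_l/p_v$.

Fix any solution $(x^l,e^l,d^l)_{l\in\mathcal L}$ of width 1, and let $Z^l$ be its cost in scenario $l$. Split trajectory $l$ into parts $(x^{vl},e^{vl},d^{vl})$, one for each cohort $v\preceq l$, as follows. In period $i$, the fraction $e^l_{ij}/x^l_{ij}$ of each cohort leaves arc $j$. At node $q$, each cohort is divided in proportion to the numbers $d^l_{ij}$, $j\in A(q)$. Here and below $0/0=0$.

By induction on $i$, the parts are nonnegative, sum to the trajectory, and satisfy (1) and (2) with their own inputs. Assign them the costs
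$$Z^{vl}=\sum_{i,j}\frac{x^{vl}_{ij}}{x^l_{ij}}\,h_{ij}(x^l_{ij}),\qquad\text{so that}\qquad\sum_{v\preceq l}Z^{vl}=Z^l.$$
The *plan* of cohort $v$ is
$$(\bar x^v,\bar e^v,\bar d^v)=\sum_{l\in\mathcal L(v)}\mu_v(l)\,(x^{vl},e^{vl},d^{vl}).\tag{5}$$
It satisfies (1) and (2) with the inputs of the cohort, and $\bar e^v\le\bar x^v$.

A cohort that is released early no longer contributes to the exit rate of its arc. We therefore need the plans to be feasible for every subset of cohorts.

**Lemma 1.** Let $W(\mu)\le s$ and $m\in\mathcal L$.

a.) For every $S\subseteq\{v:v\preceq m\}$ and all $i<N$ and $j$,
$$\sum_{v\in S}\bar e^v_{ij}\le g_j^s\Big(\sum_{v\in S}\bar x^v_{ij}\Big).$$

b.) The planned loads satisfy
$$\sum_{i,j}h^s_{ij}\Big(\sum_{v\preceq m}\bar x^v_{ij}\Big)\le \bar Z^m(\mu),\qquad\text{where}\quad \bar Z^m(\mu)=\sum_{v\preceq m}\ \sum_{l\in\mathcal L(v)}\mu_v(l)Z^{vl}.$$

**Proof:** Fix $i$ and $j$ and omit them. For $l\in\mathcal L$, put
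$$t_l=\sum_{v\in S,\ v\preceq l}\mu_v(l)\,\frac{x^{vl}}{x^l}.$$
The fractions $x^{vl}/x^l$ sum to at most one, so $t_l$ is at most the term for $l$ in $W_m(\mu)$. Hence $\sum_lt_l\le s$. Proportional splitting gives
$$\sum_{v\in S}\bar x^v=\sum_lt_lx^l,\qquad\sum_{v\in S}\bar e^v=\sum_lt_le^l\le\sum_lt_l\,g(x^l).$$
Apply Jensen's inequality with weights $t_l/s$ at the points $x^l$ and the remaining weight at 0. This yields
$$\sum_lt_l\,g(x^l)\le g^s\Big(\sum_lt_lx^l\Big),\qquad h^s\Big(\sum_lt_lx^l\Big)\le\sum_lt_l\,h(x^l).$$
The first inequality proves (a). The second, taken with $S=\{v:v\preceq m\}$ and summed over $i\le N$ and $j$, proves (b). ■

Let $\bar E^v_{ij}$ and $\bar D^v_{ij}$ be the planned exits and admissions summed over the periods before $i$. For $q\ne n$, let $\bar P^v_i(q)=\sum_{j\in A(q)}\bar D^v_{ij}$. Choose nondecreasing functions $\psi^v_j$ on $[0,\infty)$, for $j\in A(q)$, such that
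$$\sum_{j\in A(q)}\psi^v_j(y)=y,\qquad\psi^v_j(\bar P^v_i(q))=\bar D^v_{ij}\quad(i=0,\dots,N).\tag{6}$$
They are obtained by linear interpolation, with all traffic beyond $\bar P^v_N(q)$ sent to one fixed arc. These functions route a cohort in its planned order, however early it arrives.

The procedure below runs along the realized path of the tree. It records the actual load $x^v_{ij}$ and the actual cumulative flows $E^v_{ij},D^v_{ij}$ of each known cohort. The total load is $x_{ij}=\sum_vx^v_{ij}$. The labels serve only for accounting, since (1)–(3) involve only totals.

**Cohort Release Procedure**

*0. Initialization.* Compute the plans (5) and the functions (6). Let $i=0$.

*1. Release.* On each arc $j$, release $(\bar E^v_{i+1,j}-E^v_{ij})^+$ units of each cohort $v$. Then release further traffic, oldest cohort first, until the total released is $g^s_j(x_{ij})$.

*2. Route.* For each $v$ and $q\ne n$, let $P$ be the total input and exit flow of cohort $v$ that has reached $q$ in periods $0,\dots,i$. Admit traffic so that $D^v_{i+1,j}=\psi^v_j(P)$ for $j\in A(q)$.

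*3. Advance.* Update the loads by (1) and increase $i$ by one. If $i=N$, stop. Else, go to 1.

**Theorem 1.** Assume A1 and A2, and let $W(\mu)\le s$. The procedure produces a nonanticipative ordered solution of width $s$ whose cost in each final scenario $m$ is at most $\bar Z^m(\mu)$. Consequently, whenever $\Gamma(s)$ is finite,
$$z_{OSP}(s)\le\Gamma(s)\,z_{WS}\le\Gamma(s)\,z_{LP}.$$

**Proof:** Fix $m$, and define the leads
$$\varepsilon^v_{ij}=E^v_{ij}-\bar E^v_{ij},\qquad \delta^v_{ij}=D^v_{ij}-\bar D^v_{ij}.$$
By (1), $x^v_{ij}=\bar x^v_{ij}+\delta^v_{ij}-\varepsilon^v_{ij}$. We show by induction that the steps can be executed and that all leads are nonnegative. The leads vanish at $i=0$.

Consider arc $j$ in period $i$ and omit these indices. Step 1 first asks for $(\bar e^v-\varepsilon^v)^+$ units of cohort $v$. Let $S$ be the set of cohorts for which this amount is positive. For $v\in S$ the traffic is present, because
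$$0<\bar e^v-\varepsilon^v\le\bar x^v-\varepsilon^v\le x^v.$$
By Lemma 1(a), and because the slopes of $g^s$ lie in $[0,1]$,
$$\sum_{v\in S}(\bar e^v-\varepsilon^v)\le g^s\Big(\sum_{v\in S}\bar x^v\Big)-\sum_{v\in S}\varepsilon^v\le g^s\Big(\sum_{v\in S}(\bar x^v-\varepsilon^v)\Big)\le g^s(x)\le x.$$
Step 1 can therefore be completed, and it gives $E^v_{i+1,j}\ge\bar E^v_{i+1,j}$ on every arc.

In Step 2 we then have $P\ge\bar P^v_{i+1}(q)$. By (6), the admissions are nonnegative, satisfy (2), and give $D^v_{i+1,j}\ge\bar D^v_{i+1,j}$. This completes the induction. The solution is ordered by Step 1. It is nonanticipative because each period uses only the plans of cohorts already known.

To bound the cost, let $\bar x_{ij},\delta_{ij},\varepsilon_{ij}$ denote sums over $v\preceq m$. If $j$ leads from $q$ to $q'$, A2 gives a slope $\sigma\in[\phi_i(q'),\phi_i(q)]$ such that
$$h^s_{ij}(x_{ij})-h^s_{ij}(\bar x_{ij})=\sigma(\delta_{ij}-\varepsilon_{ij})\le\phi_i(q)\delta_{ij}-\phi_i(q')\varepsilon_{ij}.$$
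By (2), $\sum_{j\in A(q)}\delta_{ij}=\sum_{j\in B(q)}\varepsilon_{ij}$ at each $q\ne n$. The right-hand sides thus sum to zero over $j$. Lemma 1(b) now bounds the cost in scenario $m$ by $\bar Z^m(\mu)$.

Finally,
$$\sum_mp_m\bar Z^m(\mu)=\sum_v\sum_{l\in\mathcal L(v)}p_v\,\mu_v(l)Z^{vl}\le r(\mu)\sum_lp_lZ^l.\tag{7}$$
Take $\mu$ optimal in (4) and start from a solution attaining $z_{WS}$. ■

For piecewise linear data, the method solves one deterministic linear program for each final scenario and one linear program on the tree. The remaining work is a polynomial number of arithmetic operations.

## 4. Worst-Case Results

Fix a tree, its probabilities, and $s\ge1$. An *instance* consists of a network, stage lengths, inputs, and functions satisfying A1 and A2. All networks in this section are acyclic and start empty. The first result turns a dual solution of (4) into a network.

**Theorem 2.** For every $0\le C<\Gamma(s)$, there is an instance with the terminal cost such that $z_{OSP}(s)>C\,z_{LP}$. If $\Gamma(s)=\infty$, there is one with $z_{OSP}(s)>0=z_{LP}$.

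**Proof:** For $C<1$, one unit on a single arc with $g(x)=x/2$ suffices. Let $C\ge1$.

*Dual variables.* A *pattern* $\omega$ consists of a final scenario $m_\omega$ and a choice, for each $l\in\mathcal L$, of a scenario $\omega(l)$ with $\omega(l)\preceq l$ and $\omega(l)\preceq m_\omega$. Then
$$W(\mu)=\max_\omega\sum_l\mu_{\omega(l)}(l).$$
The polytope $\mathcal M=\{\mu:r(\mu)\le C\}$ is nonempty, and $W>s$ on it. By the minimax theorem, there is a probability distribution $y$ on patterns such that
$$\sum_v\sum_{l\in\mathcal L(v)}b_{vl}\,\mu_v(l)>s\quad\text{for all }\mu\in\mathcal M,\qquad\text{where}\quad b_{vl}=\sum_{\omega:\,\omega(l)=v}y_\omega.$$
The minimization over $\mathcal M$ separates by $v$. By linear programming duality, the minimum for $v$ equals
$$\max_{\alpha\ge0}\Big\{\alpha-C\sum_{l\in\mathcal L(v)}\frac{p_l}{p_v}(\alpha-b_{vl})^+\Big\}.$$
Hence there are numbers $\alpha_v\ge0$ such that
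$$\sum_v\alpha_v-s>CU,\qquad\text{where}\quad U=\sum_v\sum_{l\in\mathcal L(v)}\frac{p_l}{p_v}(\alpha_v-b_{vl})^+.\tag{8}$$
If $\Gamma(s)=\infty$, instead let $\mathcal M$ be the set of all forecasts and take $\alpha_v=\min_{l\in\mathcal L(v)}b_{vl}$. Then (8) holds with $U=0$.

*The network.* Let stage $k$ begin in period $2k$. Put $D=2H+3$ and $c=p_{\min}/2$, and take $N>D$. The arcs are:

- a free *approach* $(o_v,q_v)$ for each scenario $v$;
- a *bypass* $(q_v,n)$ with $g(x)=\beta_vx$, where $\beta_v\in(0,1)$ solves $(1-\beta_v)^N=c/p_v$;
- a *bottleneck* $(n_\omega,n)$ with $g(x)=\min\{x,\ y_\omega/(N-D)\}$, for each $\omega$ with $y_\omega>0$;
- a free arc $(q_v,n_\omega)$ for each such $\omega$ and each $v\preceq m_\omega$.

In scenario $v$ of stage $k$, the amount $\alpha_v$ enters at $o_v$ in period $2k$.

*The relaxation.* Hold all traffic on the approaches until period $2H+1$, when the final scenario $l$ is known. Send $\min(\alpha_v,b_{vl})$ units of cohort $v$ to the bottlenecks with $\omega(l)=v$, at most $y_\omega$ to each. Send the rest to its bypass, and hold nothing afterward.

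Each bottleneck serves at most one cohort. It has received its load of at most $y_\omega$ by period $D$ and is empty at $N$. Only the bypasses contribute to the cost, so
$$z_{LP}\le\sum_v\sum_{l\in\mathcal L(v)}p_l\,(\alpha_v-b_{vl})^+\,(c/p_v)^{(N-D)/N}.\tag{9}$$
The right-hand side tends to $cU$ as $N\to\infty$, and it is zero if $U=0$.

*Ordered solutions.* Cohort $v$ of stage $k$ leaves its approach in period $2k+1$, so its split at $q_v$ depends only on $v$. Let $\xi_v$ be the amount it sends to the bypass. Widening does not change a linear exit function. Hence at least $\xi_vc/p_v$ remains there at $N$, on an event of probability $p_v$.

Let $\Theta_\omega$ be the total amount that the cohorts $v\preceq m_\omega$ send to bottleneck $\omega$. All of these cohorts occur in scenario $m_\omega$, and the widened bottleneck discharges at most $sy_\omega N/(N-D)$. The expected cost is therefore at least
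$$c\sum_v\xi_v+\sum_\omega p_{m_\omega}\Big(\Theta_\omega-\frac{sy_\omega N}{N-D}\Big)^+\ \ge\ c\Big(\sum_v\alpha_v-\frac{sN}{N-D}\Big).$$
Together with (8) and (9), this proves both claims for large $N$. ■

Theorem 1 holds against $z_{WS}$, while Theorem 2 holds against $z_{LP}$. In the worst case, the ability to hold traffic is thus worth as much as knowing all inputs in advance.

We next locate the two ends of the curve $\Gamma$. Define
$$\kappa=1+\max_{m\in\mathcal L}\ \sum_{v\preceq m,\ v\ne\text{root}}\Big(1-\frac{p_v}{p_{a(v)}}\Big).\tag{10}$$
Put $\rho_l=1$ for $l\in\mathcal L$. For every other $v$, let $\rho_v$ be the unique solution of
$$\sum_{u\in\mathcal D(v)}(1+\rho_u-\rho_v)^+=1.\tag{11}$$
Let $\rho$ be the value at the root. It does not depend on the probabilities. On binary trees, (11) for $\rho_v-1$ is the recursion behind the randomized Littlestone dimension of Filmus et al. [7], which counts the expected mistakes of an optimal predictor.

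**Theorem 3.**

a.) $\Gamma(s)=1$ if and only if $s\ge\kappa$.

b.) $\Gamma(s)<\infty$ if and only if $s\ge\rho$.

c.) $\kappa\le1+\ln(1/p_{\min})$ and $\rho\le1+\frac12\log_2L$. If the final scenarios are equally likely, then $\kappa\le1+\frac12+\dots+\frac1L$.

**Proof:** Let $v_0,\dots,v_H=m$ be a path from the root. Choosing the deepest common ancestor in each term of $W_m$ gives
$$W_m(\mu)\ge1+\sum_{k<H}\big[1-\mu_{v_k}(\mathcal L(v_{k+1}))\big].\tag{12}$$
Suppose that $\mu$ is generated by fixed transition probabilities on the tree, so that $\mu_v(l)$ is their product along the path from $v$ to $l$. Then $\mu_v(l)$ does not decrease as $v$ approaches $l$, and (12) is an equality. The conditional forecast is of this kind, so it has $W=\kappa$. It is the only forecast with $r=1$, which proves (a).

For (b), use the transition probabilities $\pi_u=(1+\rho_u-\rho_{a(u)})^+$. They satisfy $1-\pi_u\le\rho_{a(u)}-\rho_u$, with equality if $\pi_u>0$. Equality in (12) then gives $W\le\rho$.

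Conversely, let $\mu$ be any forecast. By (11), every $v\notin\mathcal L$ has an immediate descendant $u$ with $\pi_u>0$ and $\mu_v(\mathcal L(u))\le\pi_u$. Follow such descendants from the root. Each term in the sum in (12) is then at least $\rho_{v_k}-\rho_{v_{k+1}}$, so $W(\mu)\ge\rho$.

For (c), the first bound follows from (10) and $1-t\le\ln(1/t)$. Write $L_v=|\mathcal L(v)|$. For equally likely final scenarios, the term for $v$ in (10) is
$$1-\frac{L_v}{L_{a(v)}}\le\sum_{t=L_v+1}^{L_{a(v)}}\frac1t,$$
which gives the harmonic bound.

Finally, if $k$ terms in (11) are positive, then $\rho_v$ is $1-1/k$ plus the mean of the corresponding $\rho_u$. Induction and concavity of the logarithm give
$$\rho_v\le(1-1/k)+1+\tfrac12\log_2(L_v/k)\le1+\tfrac12\log_2L_v,$$
because $1-1/k\le\frac12\log_2k$ for every positive integer $k$. ■

The networks in Theorem 2 can be large, and their cost is incurred only at the horizon. Either feature can be removed without lowering the width $\kappa$. The proof makes the penalty for a detour inversely proportional to the probability of its scenario, as in the classical examples for prophet inequalities with dependent variables (see [9]).

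**Theorem 4.** If $1\le s<\kappa$, then $z_{OSP}(s)>z_{LP}$ holds for

a.) an instance with three arcs and the terminal cost;

b.) an instance whose cost is total travel time.

**Proof:** Let $v_0,\dots,v_H=m$ attain the maximum in (10), and write $p_k$ for $p_{v_k}$. Put
$$Q=\sum_{k<H}\frac{p_{k+1}}{p_k}=H+1-\kappa.$$
In both instances, cohort $v_k$ is one unit and all other cohorts are empty. The unit crosses a free approach and is then divided between a bypass and a common bottleneck. For $k<H$, it reaches the junction in the last period of stage $k$.

An ordered solution sends an amount $\theta_k$ of this unit to the bottleneck, regardless of later scenarios. Let $\Theta=\sum_k\theta_k$.

The relaxed solution that we use holds cohort $v_k$, $k<H$, for one period. It then takes the bypass if $v_{k+1}$ occurs and the bottleneck otherwise. Cohort $v_H$ takes the bottleneck. Thus the bottleneck receives exactly one unit in every final scenario, and cohort $v_k$ takes the bypass with probability $p_{k+1}$.

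*(a)* Let $0<\gamma<1$ and $i_k=2k+\lceil\ln p_k/\ln\gamma\rceil$. Then $i_{k+1}\ge i_k+2$ and
$$\gamma^{2H+1}p_k\le\gamma^{i_k}\le p_k.$$
Cohort $v_k$ enters at $o$ in period $i_k$, and stage $k+1$ begins in period $i_k+2$. Put $D=i_H+2$ and take $N>D$. The arcs are a free approach $(o,q)$, a bypass $(q,n)$ with $g(x)=(1-\gamma)x$, and a bottleneck $(q,n)$ with $g(x)=\min\{x,1/(N-D)\}$.

The relaxed solution empties the bottleneck. When cohort $v_k$ takes the bypass, the amount $\gamma^{N-i_k-3}$ remains at $N$. Hence
$$z_{LP}\le\gamma^{N-2H-4}Q.$$
In an ordered solution, the fraction of the bypassed part of cohort $v_k$ that remains is $\gamma^{N-i_k-2}\ge\gamma^N/p_k$. Once $\gamma^N\le p_H$, the expected cost is at least
$$\gamma^N(H+1-\Theta)+p_H\Big(\Theta-\frac{sN}{N-D}\Big)^+\ge\gamma^N\Big(H+1-\frac{sN}{N-D}\Big).$$
Since $Q<H+1-s$, it suffices to take $\gamma$ near 1 and then $N$ large.

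*(b)* Let $\eta=p_H(\kappa-s)/s$, let $K$ be a large integer, and put $N=K^2$. Stage $k$ begins in period $2k$, when cohort $v_k$ enters its own free approach $(o_k,q_k)$. Its bypass $(q_k,n)$ has
$$g(x)=\frac{x}{K(1+\eta/p_k)}.$$
A free arc joins $q_k$ to the common bottleneck into $n$, which has $g(x)=\min(x,1)/K$.

One unit on an arc with $g(x)=x/t$ costs at most $t$. In the relaxed solution, the bottleneck stays in its linear range and each unit spends at most three periods on free arcs. Hence
$$z_{LP}\le(K+3)\sum_kp_k+K\eta Q.$$

In an ordered solution of width $s$, we have $x=K(1+\eta/p_k)e$ on bypass $k$, and $x=Ke+(x-s)^+$ on the bottleneck. From period $D=2H+3$ on, all remaining traffic is on these arcs. Each of them then loses at least a fraction $c'/K$ of its load per period, where $c'>0$ does not depend on $K$ or on the solution. All but $o(1)$ of the traffic therefore exits by period $K^2$, as $K\to\infty$.

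In scenario $m$, the bottleneck load in period $i\ge D$ is at least $\Theta-si/K$. Summing the loads over time gives an expected cost of at least
$$K\Big[\sum_kp_k+\eta(H+1-\Theta)+\frac{p_H\,((\Theta-s)^+)^2}{2s}-o(1)\Big],$$
uniformly over ordered solutions. It follows that
$$\frac{z_{OSP}(s)-z_{LP}}K\ge\min_\Theta\Big[\eta(\kappa-\Theta)+\frac{p_H((\Theta-s)^+)^2}{2s}\Big]-o(1)\ge\eta(\kappa-s)-\frac{s\eta^2}{2p_H}-o(1).$$
The last expression equals $\eta(\kappa-s)/2-o(1)$, which is positive for large $K$. ■

The algorithm of [2] asks for more than equal expected cost. It constrains the ordered solution to cost no more than the relaxed solution in every final scenario. Let $\tau-1$ be the largest number of scenarios on a path that have two or more immediate descendants.

**Corollary 1.** If $s\ge\tau$, then in every instance each solution of width 1 is matched or improved, in all final scenarios at once, by a nonanticipative ordered solution of width $s$. If $1\le s<\tau$, this fails for some nonanticipative solution of an instance with total travel time.

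**Proof:** Neither statement involves the probabilities, so we may vary them. By (10), $\kappa\le\tau$ for all probabilities. Moreover, $\kappa$ approaches $\tau$ when the conditional probabilities at the branchings of a suitable path are made small. If $s<\tau$, choose probabilities with $\kappa>s$. An optimum of the relaxation in Theorem 4(b) then cannot be matched.

Now let $s\ge\tau$, and fix a solution with costs $Z^m$. For every positive probability vector $p$ on $\mathcal L$, the conditional forecast has $W\le s$. By (7),
$$\min_{\mu:\,W(\mu)\le s}\ \sum_mp_m\big(\bar Z^m(\mu)-Z^m\big)\le0.$$
By continuity, this holds for all probability vectors. The expression is bilinear in $p$ and $\mu$, and the forecasts with $W\le s$ form a polytope. The minimax theorem gives one such forecast with $\bar Z^m(\mu)\le Z^m$ for every $m$. Apply Theorem 1. ■

Table 1 evaluates the three widths for several trees. In a *comb*, one final scenario separates from a main path at each stage. The last row has the shape of the largest test tree in [2], with equal probabilities assumed. The binary tree and the comb show that the last two bounds of Theorem 3(c) are attained.

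**Table 1. Widths Required in the Worst Case**

| Tree | Finite ratio, $\rho$ | Expected cost, $\kappa$ | Every scenario, $\tau$ |
|---|---|---|---|
| Two stages, $L\ge2$, equally likely | $2-1/L$ | $2-1/L$ | $2$ |
| Two stages, probabilities 0.9 and 0.1 | $1.5$ | $1.9$ | $2$ |
| Complete binary, equally likely | $1+H/2$ | $1+H/2$ | $1+H$ |
| Comb, equally likely | $2-2^{1-L}$ | $1+\frac12+\dots+\frac1L$ | $L$ |
| $3\times27$, equally likely | $71/27$ | $71/27$ | $3$ |

For two stages, the whole curve is explicit. Here $W_m(\mu)=2-\mu_{\text{root}}(m)$, so a ratio $C\ge1$ is attainable exactly when some distribution satisfies $2-s\le\mu_{\text{root}}(m)\le Cp_m$ for all $m$. Hence
$$\Gamma(s)=\max\Big\{1,\ \frac{2-s}{p_{\min}}\Big\}\quad\text{for }s\ge2-1/L,$$
and $\Gamma(s)=\infty$ for smaller $s$.

## 5. Conclusion

With random inputs, the linear relaxation of dynamic traffic assignment can gain by postponing route choices, and its optimum need not be attainable without holding traffic. Under A1 and A2, the worst gain against a network of width $s$ is exactly $\Gamma(s)$. An ordered solution meeting this bound is obtained from deterministic scenario problems, one linear program on the tree, and a forward pass.

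The matching examples use stages of at least two periods and a long final stage. For prescribed stage lengths, the upper bounds remain valid but may not be sharp. For total travel time, we have determined the width at which the gap closes, but the exact worst ratio at widths between 1 and $\kappa$ remains open.
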